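# The Price of Momentum in Nonconvex Composition Optimization: A Tight Trade-off Between Iterations and Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum schemes for nonconvex composition optimization are usually proved to match the $\epsilon^{-2}$ iteration count of proximal gradient descent, not to beat it. We determine how far this count can be reduced, and at what cost, when the inner mapping has Lipschitz second derivatives and the outer function on $\mathbb R^p$ has only a Lipschitz gradient. Our main result is a lower bound. Consider a deterministic method that evaluates the outer function polynomially often and uses $N_{\rm it}=o(\epsilon^{-2})$ iterations. Its number $N_{\rm ev}$ of inner evaluations must satisfy $N_{\rm it}^3N_{\rm ev}=\widetilde\Omega(p\,\epsilon^{-7})$. A momentum algorithm attains this curve up to logarithmic factors. The same law holds for convex regularizers acting on $p$ directions. With variance reduction, the algorithm improves on the $\sqrt n\,\epsilon^{-2}$ finite-sum sample complexity when $np\epsilon\ll1$.

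## 1 Introduction

Many learning problems have the composition form
$$\min_{x\in\mathbb R^d}\ \Phi(x)=F(x)+r(x),\qquad F(x)=g_0(x)+f(g(x)).\tag{P}$$
Here $g:\mathbb R^d\to\mathbb R^p$ and $g_0:\mathbb R^d\to\mathbb R$ depend on the data and are costly to evaluate. The outer function $f$ and the convex regularizer $r$ are comparatively cheap. The term $g_0$ can be viewed as one more inner coordinate that enters the loss linearly.

When $g$ is an average of $n$ mappings, variance reduction finds an $\epsilon$-stationary point with $\mathcal O(n+\sqrt n\epsilon^{-2})$ samples [1]. Chen and Zhou [2] added momentum and observed faster convergence in experiments. Their MVRC algorithms nevertheless have the same guarantees as the methods without momentum, including $\mathcal O(\epsilon^{-2})$ iterations.

With Lipschitz gradients alone, this count is optimal [3]. If $r=0$ and $F$ has a Lipschitz Hessian, momentum reduces it to $\epsilon^{-7/4}$ [4, 5]. Composition problems often lie between these cases, because the inner mapping is very smooth while $f$ and $r$ are not. The Huber loss, the squared hinge and the smoothed square root used in [2] all have discontinuous second derivatives. This raises three questions.

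- *How much acceleration survives a rough outer function or regularizer?*
- *Can one method minimize both the number of iterations and the number of evaluations?*
- *Can the acceleration be combined with variance reduction?*

### 1.1 Our Contributions

An iteration is one batch of inner evaluations. Theorem 1 shows that a deterministic method with average batch size $B$ and polynomially many outer evaluations needs
$$\widetilde\Omega\Big(\min\big\{\epsilon^{-2},\ (1+p/B)^{1/4}\epsilon^{-7/4}\big\}\Big)$$
iterations, even though each evaluation returns a full Jacobian. The proof introduces an adversary that imposes linear relations among coordinates *after* the algorithm has probed them.

Theorem 2 gives a matching algorithm for every $B$. So the answer to the second question is no: when $p\le1/\epsilon$, attaining the fewest iterations multiplies the number of evaluations by $p^{3/4}$, up to logarithms. Theorem 3 answers the third question positively.

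**Table 1.** Complexities with fixed smoothness constants and initial gap.

| Setting | Iterations | Inner evaluations |
|---|---|---|
| Proximal gradient; MVRC with $n=1$ [2] | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-2})$ |
| Lipschitz Hessian of $F$, $r=0$ [5, 6] | $\Theta(\epsilon^{-7/4})$ | $\Theta(\epsilon^{-7/4})$ |
| **This work**, fewest evaluations | $\widetilde\Theta(\min\{\epsilon^{-2},p^{1/4}\epsilon^{-7/4}\})$ | the same |
| **This work**, $\max\{1,p\epsilon\}\le B\le p$ | $\widetilde\Theta((p/B)^{1/4}\epsilon^{-7/4})$ | $B$ per iteration |
| **This work**, fewest iterations | $\widetilde\Theta(\epsilon^{-7/4})$ | $\widetilde\Theta(p\,\epsilon^{-7/4})$ |

### 1.2 Related works

**Momentum and composition.** Stochastic composition optimization was developed in [7], and variance reduction was added in [1, 2], among others. The momentum in [2] is of the type analyzed in [8]. Rates of order $\epsilon^{-7/4}$ appear in [4, 5, 9]. Our algorithm uses the idea that an accelerated solver either converges or exposes negative curvature [4, 10]. It also reuses curvature information over several steps, as lazy Hessian methods do [11].

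**Lower bounds.** The closest result is Zhou's $\Omega(\epsilon^{-7/4})$ bound for Lipschitz Hessians [6], with a randomized counterpart in [12]. An $\Omega(\epsilon^{-2})$ barrier for constrained problems despite higher-order smoothness is given in [13], while [14] transfers unconstrained rates to inequality-constrained problems. Parallel lower bounds for stationary points appear in [15]. To our knowledge, these works give neither the dependence on $p$ nor the trade-off proved here. Our construction borrows the resisting oracle of [16], the gates of [3], random hiding from [3, 17], and a smooth selector similar to that of [18].

## 2 Lower Bound for the Nonconvex Problem (P)

### 2.1 Assumptions and Oracle Model

All norms are Euclidean or induced operator norms.

**Assumption 1.**

1. The functions $f$ and $\nabla f$ are Lipschitz with constants $l_f$ and $L_f$.
2. The mappings $g,g',g''$ are Lipschitz with constants $l_g,L_g,\rho_g$, and $\nabla g_0,\nabla^2g_0$ are Lipschitz with constants $L_0,\rho_0$.
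3. The function $r$ is closed, proper and convex. It depends only on the projection of $x$ onto a known subspace $S$ of dimension $m$.
4. Known positive numbers $\Delta,L,\rho$ satisfy $\Phi(x_0)-\inf\Phi\le\Delta$ and
$$L_0+l_fL_g+L_fl_g^2\le L,\qquad \rho_0+l_f\rho_g+3L_fl_gL_g\le\rho.$$

Thus $\nabla F$ is $L$-Lipschitz, but $F$ need not be twice differentiable.

An *inner evaluation* returns $(g_0,\nabla g_0,g,g')$ at a point. An *outer evaluation* returns either $(f,\nabla f)$ at a point, or a proximal point of $r$, with any step size, together with its value. An *iteration* submits a batch of points for inner evaluation. Batch sizes may vary, and outer evaluations may be made adaptively between iterations.

**Evaluation metric:** A point $x$ is $\epsilon$-accurate if $\|\mathcal G_\lambda(x)\|\le\epsilon$, where
$$\mathcal G_\lambda(x)=\lambda^{-1}\big(x-\operatorname{prox}_{\lambda r}(x-\lambda\nabla F(x))\big),\qquad\lambda=\tfrac1{2L}.$$
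We write
$$\epsilon_0=\min\Big\{\frac{L^2}\rho,\frac{\rho\Delta}L\Big\},\qquad \mathcal T(\nu)=\min\Big\{\frac{L\Delta}{\epsilon^2},\ \frac{\Delta L^{1/2}(\nu\rho)^{1/4}}{\epsilon^{7/4}}\Big\}.$$

### 2.2 Main Result

**Theorem 1 (Lower bound).** *There is a universal $c>0$ with the following property. Let $\epsilon\le c\epsilon_0$ and $B\ge1$. Suppose a deterministic algorithm finds an $\epsilon$-accurate point for every instance satisfying Assumption 1 with inner dimension $p$, $r=0$ and any $d$. Suppose it uses at most $N_{\rm it}$ iterations, $N_{\rm ev}=BN_{\rm it}$ inner evaluations and $Q$ outer evaluations. Then*
$$N_{\rm it}\ge c\,\mathcal T\Big(1+\frac p{B+\Lambda}\Big),\qquad\Lambda=\log\Big(2+Q+\frac{L\Delta}{\epsilon^2}\Big).$$
*The same bound holds with $m$ in place of $p$ for instances with $f=0$ and a regularizer acting on $m$ directions.*

In particular, if $N_{\rm it}<cL\Delta/\epsilon^2$, then
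$$N_{\rm it}^3\,N_{\rm ev}=\Omega\Big(\frac{p\,\Delta^4L^2\rho}{\Lambda\,\epsilon^7}\Big).$$

The usual chain constructions give each nonlinear gate its own hidden coordinate. Here far more than $p$ gates must share $p$ coordinates, all of which the algorithm can probe.

Our adversary absorbs each probe into new variables, at the cost of slightly damping one direction. A trace bound shows that most directions remain nearly undamped for a long time. Along these directions, the adversary can add a quadratic penalty that is invisible at all past queries and yet enforces a chosen linear relation. These relations connect successive gates of $f$.

## 3 A Momentum Algorithm That Attains the Lower Bound

### 3.1 Algorithm Design

For an integer batch size $B\ge1$, set
$$q=p+m,\qquad \nu=1+\lfloor q/B\rfloor,\qquad \tau=\sqrt{\nu\rho\epsilon},\qquad R=\frac\tau\rho=\frac{\nu\epsilon}\tau,\qquad \delta=\frac{\epsilon\tau}{4L(\sqrt{2L\Delta}+2L\sqrt qR)}.$$
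If $\tau>L/21$, we run proximal gradient descent. Otherwise we work in epochs. For an epoch starting at $z$, define
$$J=g'(z),\qquad \mathcal L=g_0+\langle\nabla f(g(z)),g\rangle,\qquad U=S+\operatorname{range}(J^\top).$$
Let $P$ be the projector onto $U^\perp$. Gradient differences give exact products with a symmetric matrix $H$ satisfying $\|H-\nabla^2\mathcal L(z)\|\le\tau$ (Lemma 6). Put $A=H+20\tau I$. The model at $x$ is
$$m_x(s)=f(g(x)+Js)-f(g(x))+\langle\nabla F(x)-J^\top\nabla f(g(x)),s\rangle+\tfrac12\langle s,As\rangle.$$

An *escape direction* is a unit vector $v\in U^\perp$ with $\langle v,Hv\rangle\le-4\tau$. We use two subroutines.

**Solve$(b)$**, for $b\in U^\perp$, runs Chebyshev momentum on $PA$ (Lemma 7). It returns an escape direction or a vector $v\in U^\perp$ with $\|PAv-b\|\le\delta\|b\|$.

**Descend$(x,V)$**, for a subspace $V\subseteq U^\perp$, first checks the compression of $A$ to $V$. An eigenvalue below $10\tau$ gives an escape direction. Otherwise it starts at $s=0$ and alternates two moves:

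- (a) Minimize $m_x$ over $s+V$.
- (b) Compute $s^+=\operatorname{prox}_{\lambda r}(x+s-\lambda(I-P)\nabla m_x(s))-x$. Return $s$ if $\|s^+-s\|\le\lambda\epsilon/4$, and otherwise move to $s^+$.

If a move reaches the sphere $\|s\|=R$, Descend stops there and returns that point.

**Algorithm 1.** Start at $x=x_0$ and repeat the following epoch.

1. Set $z=x$ and choose an orthonormal basis $(u_i)$ of $U$. Compute all $v_i=\text{Solve}(PAu_i)$, running $B$ calls at a time.
2. Repeat at most $\nu$ times, while $\|x-z\|\le R$:
   - Compute $v_0=\text{Solve}(P\nabla F(x))$ and $s=\text{Descend}(x,\operatorname{span}\{v_0,v_1,\dots\})$.
   - Set $x\leftarrow x+s$. If $\|s\|\le\epsilon/(46\tau)$, output $x$.
3. Whenever an escape direction $v$ appears, set $x\leftarrow x\pm Rv$ with $\langle\nabla F(x),\pm v\rangle\le0$, and end the epoch.

### 3.2 Convergence Analysis in Nonconvex Optimization

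**Theorem 2 (Matching upper bound).** *Let Assumption 1 hold and $\epsilon\le\epsilon_0$. The deterministic method above outputs an $\epsilon$-accurate point after*
$$\mathcal O\Big(\mathcal T\Big(1+\frac{p+m}B\Big)\log\Big(2+p+m+\frac{L\Delta}{\epsilon^2}\Big)\Big)$$
*iterations, each with at most $B$ inner evaluations. It uses $\mathcal O(L\Delta/\epsilon^2)$ outer evaluations.*

Theorem 1 is therefore tight up to logarithms in $p$, $m$, $B$, $\Delta$, $L$, $\rho$ and $\epsilon$. The bound on proximal mapping evaluations has the same order as for proximal gradient descent.

## 4 Momentum with Variance Reduction for Finite Sums

Let $(g_0,g)$ be the average of $n$ pairs, each satisfying item 2 of Assumption 1. A sample is an inner evaluation of one pair. For $g_0=0$ this is problem $(\Sigma^1)$ of [2], with Lipschitz second derivatives added.

**Theorem 3.** *Let $\nu=1+p+m$ and $\epsilon\le\min\{\epsilon_0,L^2/(441n\nu\rho)\}$. With a variance-reduced Solve, Algorithm 1 finds an $\epsilon$-accurate point with probability at least $1-\pi$ using*
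$$\widetilde{\mathcal O}\big(n^{3/4}\Delta L^{1/2}(\nu\rho)^{1/4}\epsilon^{-7/4}\big)$$
*samples. The hidden factors are polylogarithmic in $d$, $1/\pi$ and the problem parameters.*

Up to logarithms, this equals $\sqrt nL\Delta/\epsilon^2$ times $(n\nu\rho\epsilon/L^2)^{1/4}$.

## 5 Conclusion

The inner dimension determines both how much momentum can accelerate nonconvex composition optimization and how many extra evaluations the acceleration costs. Our lower bound concerns deterministic algorithms in high dimension, and it weakens logarithmically with the number of outer evaluations. We do not prove it for randomized algorithms, and we do not claim that Theorem 3 is optimal.

# Supplemental Materials

## A Auxiliary Lemmas for Proving Theorem 1

Notation in Appendices A and B is independent of Section 3. All constants are universal.

### A.1 The hard instance

Fix integers $T,K\ge1$, $k\ge2$ and
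$$D\ge C_0\big[(T-1)B+T\log(2+Q+K)\big].\tag{1}$$
Put $\theta=\sqrt T$, $R=C_1T$ and $\gamma=1-1/k$. The constants $C_0$ and $C_1\ge40$ are chosen in Lemmas 1 and 3.

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. Define
$$\varphi(b)=\int_{-\infty}^b\big(1-\psi(|t|/2)\big)dt,\qquad \Gamma(a,b)=\psi(a)\varphi(b)-\psi(-a)\varphi(-b),$$
$$\Upsilon_{a,b}(s)=\int_0^s\psi\Big(\frac{|t|}a\Big)\Big(1-\psi\Big(\frac{|t|}{2b}\Big)\Big)dt,\qquad \omega(s)=\int_0^s\psi\Big(\frac t{20\theta}\Big)dt.$$
We use these properties.

- The *gate* $\Gamma$ satisfies $|\Gamma|\le4$ and vanishes for $|a|\le\frac12$. Both partial derivatives are nonnegative.
- We have $\partial_a\Gamma=0$ for $|a|\ge1$, $\partial_b\Gamma=0$ for $|b|\ge2$, and $\partial_b\Gamma=1$ for $|a|\ge1\ge|b|$.
- For $0<a\le b$, the *ramp* $\Upsilon_{a,b}$ is nondecreasing, is bounded by $2b$ in absolute value, and vanishes for $|s|\le a/2$. Its derivative is $1$ for $a\le|s|\le b$ and $0$ for $|s|\ge2b$.

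The instance has $K$ stages. Stage $i$ uses components $w_i\in\mathbb R^D$, $s_i,z_i\in\mathbb R$ and $v_i$ of $x$. All these components, over all stages, lie in mutually orthogonal subspaces. Each stage also has:

- a length $T_i\le T$;
- orthonormal vectors $c_1,c_1',\dots,c'_{T_i-1},c_{T_i}\in\mathbb R^D$, whose dependence on $i$ we suppress;
- a unit vector $e_i\in\mathbb R^D$, with $\|e_i-e_j\|>1$ for $j\ne i$;
- a nonnegative quadratic form $q_i(w_i,s_i,v_i)$.

The outer function on $\mathbb R^{2D}$ is given by
$$\Psi_i(w)=8T+\varphi(\langle c_1,w\rangle)+\sum_{t<T_i}\Gamma(\langle c_t',w\rangle,\langle c_{t+1},w\rangle)+\Upsilon_{1,2\theta}(\langle c_{T_i},w\rangle),$$
$$f_i(w)=-\Big(1-\psi\Big(\frac{\|w\|}{40\theta}\Big)\Big)\Psi_i(w),\qquad f(w,y)=\sum_i\big(1-\psi(2\|y/R-e_i\|)\big)f_i(w).$$
Note that $0\le\Psi_i\le16T$. For the inner functions, define
$$\sigma(w)=\frac w{1+(\|w\|/R-1)\,\psi(\|w\|/(2R))},$$
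$$\chi_i(z)=\psi\Big(\frac{|z_{i-1}|}{6R}\Big)\Big[1-\psi\Big(\big\|\big(\psi(|z_j|/(2R))\big)_{j\ge i}\big\|\Big)\Big],$$
where the first factor of $\chi_1$ is $1$. We have $\sigma(w)=w$ for $\|w\|\le R$, and $R\le\|\sigma(w)\|\le\min\{2R,\|w\|\}$ otherwise. Set $x_0=0$ and
$$g(x)=\sum_i\chi_i(z)\,\big(\sigma(w_i),Re_i\big),$$
$$g_0(x)=\sum_i\Big[q_i+\omega(\|w_i\|)-\theta\,\Gamma(s_i/\theta,z_i/\theta)-\Upsilon_{\theta,6R}(z_i)\Big].$$

### A.2 The adversary

The adversary inserts these terms gradually and answers using the terms inserted so far. Coordinates $z_j$ not yet chosen are read as zero.

A unit vector in $\mathbb R^d$ is *fresh* if it is orthogonal to all submitted inner query points and all previously chosen subspaces. A unit vector $c\in\mathbb R^D$ is *hidden* if it is orthogonal to the $c_t,c'_t$ already chosen in this stage and $|\langle c,w\rangle|<\frac12$ for every past outer query $(w,y)$ with $\|w\|\le40\theta$.

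During stage $i$, let $\bar x$ denote $x$ with $(w_i,s_i)$ multiplied by $k^{-1/2}$. The adversary maintains a subspace $E\subset\mathbb R^d$, called the *frontier*, and a linear map $\mathcal A$ from $E$ to the $(w_i,s_i)$-space. Let $M=2000\mu$, where the constant $\mu$ is fixed before Lemma 4.

**Opening stage $i$.** Choose $D$ fresh vectors spanning the $w_i$-space. Let $E$ be this space and $\mathcal A$ the identity. Choose $e_i$ with $\|e_i-e_j\|>1$ for $j<i$ and $\|y/R-e_i\|>\frac12$ for every past outer query $(w,y)$. Choose a hidden $c_1$. Insert the $i$th term of $g$, the term $\omega(\|w_i\|)$, and the $i$th term of $f$ with $\Psi_i=8T+\varphi(\langle c_1,\cdot\rangle)$.

The stage then runs through *links* $t=1,2,\dots$, each lasting $k$ iterations.

**Starting link $t$.** The link is declared last, so that $T_i=t$, if $t=T$ or if the stage has already received more than $BTk$ inner queries. In that case insert the ramp in $\Psi_i$. No query occurs between the choice of $c_t$ and this decision.

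**An iteration.** Let $(a_j)$ be an orthonormal basis of the span of the projections onto $E$ of the vectors $\bar x$ in the current batch. For each $a_j$:

1. Choose a fresh $b_j$ and add it to the $v_i$-space.
2. Add $Mk^2\langle b_j-\gamma a_j,\bar x\rangle^2$ to $q_i$.
3. Replace $E$ by $(E\cap a_j^\perp)\oplus\mathbb Rb_j$, and define $\mathcal Ab_j=\gamma\mathcal Aa_j$.

Then answer the batch.

**Ending link $t$.** If the link is not last, choose a hidden $c_t'$. If it is last, choose fresh directions for $s_i$ and $z_i$, call the first one $c_t'$, and add it to $E$ with $\mathcal Ac_t'=c_t'$. In both cases, take $h_t\in E$ with
$$\mathcal Ah_t=c_t-c'_t,\qquad\|h_t\|\le40.\tag{2}$$
Add $Mk^2\langle h_t/\|h_t\|,\bar x\rangle^2$ to $q_i$, and replace $E$ by $E\cap h_t^\perp$.

If the link is not last, choose a hidden $c_{t+1}$ and insert gate $t$ in $\Psi_i$. Otherwise insert the two remaining stage-$i$ terms of $g_0$ and end the stage.

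### A.3 Properties

**Lemma 1.** *If $C_0$ and $d$ are large enough, all these choices can be made. Every answer agrees with the final instance.*

*Proof.* For a uniform unit vector $c$ in dimension $D'$ and a fixed unit vector $a$, we use the standard bound $\Pr(\langle c,a\rangle\ge t)\le e^{-D't^2/2}$.

Each condition on $e_i$ excludes a subset of a cap $\{\langle\cdot,a\rangle\ge\frac12\}$. There are at most $Q+K$ conditions, so $e_i$ exists by (1). Similarly, a random unit vector in a subspace of dimension at least $D/2$ violates one of the inequalities defining a hidden vector with probability at most $2Qe^{-D/(25600T)}<1$.

Next we establish (2). An iteration composes $\mathcal A$ with a bijection between frontiers whose singular values are $1$ or $\gamma$. Hence $\|\mathcal A\|\le1$ throughout. Over one link, preimage norms grow by a factor of at most $\gamma^{-k}\le4$, regardless of the batch sizes.

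Each $a_j$ lowers $\|\mathcal A\|_F^2$ by at most $1-\gamma^2\le2/k$, and each $h_t$ lowers it by at most $1$. At the start of a link that is not last, therefore,
$$D-\|\mathcal A\|_F^2\le2BT+T\le3BT.$$
So $\mathcal A\mathcal A^\top$ has at most $4BT$ eigenvalues below $\frac14$. At the end of that link, $\mathcal A$ has a linear right inverse of norm at most $8$ on a subspace of dimension at least $D-4BT$.

Choose $c_t'$ in this subspace. Choose $c_{t+1}$ there too, with its preimage orthogonal to $h_t$. After imposing all orthogonality conditions, at least $D-4BT-2T-1\ge D/2$ dimensions remain, so both vectors can be hidden. Thus each $c_t$, including $c_1$, starts its link with a preimage of norm at most $8$ and ends with one of norm at most $32$. Each $c_t'$ has a preimage of norm at most $8$. This proves (2).

For consistency, induction shows that $\bar x\perp E$ for every answered inner query $x$. Each new square in $q_i$ therefore has zero value and gradient at all previously answered points. Every other new inner term vanishes near those points, because its fresh coordinates are zero there. For the $i$th term of $g$, the relevant coordinate is $z_{i-1}$. Each selector is locally independent of $z_j$ near $z_j=0$, so choosing $z_j$ changes no earlier answer. Finally, each new term of $f$ vanishes near all past outer queries, by the choice of $e_i$ or of the hidden vectors. ∎

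For the next lemma, fix a stage, write $u=(w_i,s_i)$ and $v=v_i$, and let
$$\mathcal N=\{u:\langle c_t-c_t',u\rangle=0\text{ for all }t\le T_i\}.$$

**Lemma 2.** *There is a linear map $X$ with $\|X\|\le1$ such that $q_i$ has kernel $Z=\{(u,Xu):u\in\mathcal N\}$. Moreover, $\|\nabla^2q_i\|\le10Mk^2$ and $\|\nabla q_i(u,v)\|\ge\mu\operatorname{dist}((u,v),Z)$.*

*Proof.* Define
$$\alpha_j=\langle a_j,\bar x\rangle,\qquad \varrho_j=\langle b_j-\gamma a_j,\bar x\rangle,\qquad\eta_t=\langle h_t/\|h_t\|,\bar x\rangle.$$
Then $q_i=Mk^2(\|\varrho\|^2+\|\eta\|^2)$. The vectors $a_j$ and $h_t/\|h_t\|$ together are orthonormal, since each is removed from the frontier when used. The $b_j$ are also orthonormal. This gives the Hessian bound.

In the basis $(b_j)$, the vector $v$ has coordinates $\gamma\alpha+\varrho$. Bessel's inequality and convexity give
$$\|\alpha\|^2+\|\eta\|^2\le\|u\|^2/k+\|v\|^2,\qquad\|v\|^2\le\gamma\|\alpha\|^2+k\|\varrho\|^2.$$
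Thus $\|\alpha\|^2+k\|\eta\|^2\le\|u\|^2+k^2\|\varrho\|^2$. Substituting back,
$$\max\{\|v\|^2,\ k\|\eta\|^2\}\le\|u\|^2+k^2\|\varrho\|^2.\tag{3}$$

The triangular system $\varrho=0$ determines $v=Xu$, and (3) gives $\|X\|\le1$. At such a point, induction over the updates shows $\langle e,\bar x\rangle=\langle\mathcal Ae,u\rangle/\sqrt k$ for every frontier vector $e$. By (2), $q_i$ vanishes on $Z$, and
$$k\|\eta(u,Xu)\|^2\ge\frac1{1600}\sum_t\langle c_t-c'_t,u\rangle^2=\frac{\operatorname{dist}(u,\mathcal N)^2}{800}.$$

For general $(u,v)$, apply (3) to $(0,v-Xu)$, which has the same $\varrho$. Both $\|v-Xu\|$ and $\sqrt k\|\eta(u,v)-\eta(u,Xu)\|$ are then at most $k\|\varrho\|$. Consequently,
$$\operatorname{dist}((u,v),Z)\le k\|\varrho\|+\sqrt2\operatorname{dist}(u,\mathcal N)\le41k(\|\varrho\|+\|\eta\|).$$
So $q_i\ge\frac\mu2\operatorname{dist}(\cdot,Z)^2$, and every nonzero eigenvalue of $\nabla^2q_i$ is at least $\mu$. ∎

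**Lemma 3.** *The instance satisfies Assumption 1 with $L=\mathcal O(k^2)$, $\rho=\mathcal O(1/T)$ and $\Delta=\mathcal O(KT)$. If $C_1$ is large enough, then $|\partial_{z_j}(f\circ g)|\le\frac12$ everywhere.*

*Proof.* On the support of $\chi_i$ we have $|z_j|\le2R$ for $j\ge i$, and $|z_{i-1}|\ge3R$ if $i>1$. These supports are therefore disjoint. The selectors are built from coordinatewise maps and radial cutoffs, whose derivative bounds do not depend on the dimension. Hence $\|\chi_i^{(j)}\|=\mathcal O(R^{-j})$ and
$$\|g\|\le3R,\qquad\|g^{(j)}\|=\mathcal O(R^{1-j})\quad(j=1,2,3).\tag{4}$$

The gates in $\Psi_i$ act on disjoint coordinate pairs, so $\|\nabla\Psi_i\|=\mathcal O(\theta)$ and $\|\nabla^2\Psi_i\|=\mathcal O(1)$. The product rule gives the same bounds for $f_i$, and then for $f$, whose summands have disjoint supports. The bounds also hold for every partially built $f$.

The nonquadratic terms of $g_0$ have second derivatives $\mathcal O(1/\theta)$ and third derivatives $\mathcal O(1/\theta^2)$. Different stages use orthogonal subspaces. Together with Lemma 2 and (4), this gives the stated $L$ and $\rho$. Also $F(0)\le0$ and $F\ge-K(4\theta+12R)-16T$.

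On the support of $f$ we have $\|w\|\le40\theta$, $R/2\le\|y\|\le3R/2$ and $\|\nabla_yf\|=\mathcal O(T/R)$. So $|\langle\nabla f(g),g\rangle|=\mathcal O(T)$, and $\nabla f(g)\ne0$ forces the active selector to satisfy $\chi_i\ge\frac12$. In that case,
$$|\partial_{z_j}(f\circ g)|=\frac{|\partial_{z_j}\chi_i|}{\chi_i}\,|\langle\nabla f(g),g\rangle|=\mathcal O(T/R).$$
The implied constant does not depend on $C_1$. ∎

For fixed $z_i$, define
$$\mathcal P(w,s)=f_i(w)+\omega(\|w\|)-\theta\,\Gamma(s/\theta,z_i/\theta).$$
Its gradient is $\ell$-Lipschitz for a universal $\ell\ge1$ that does not depend on $M$. We set $\mu=24\ell$. Let $\Pi$ be the projector onto $\mathcal N$.

**Lemma 4.** *Let $u=(w,s)\in\mathcal N$ and $G=\|\Pi\nabla\mathcal P(u)\|$. Then $\|\nabla\mathcal P(u)\|\le9G$. If $G<\frac19$, then $|s|>2\theta$.*

*Proof.* Since $\Psi_i\ge0$, we can write $\nabla\mathcal P(u)=-a+\beta\,(w,0)$. Here $a$ is a nonnegative combination of the $c_t,c_t'$, and $\beta\ge0$ collects the radial derivatives. We have $\beta=0$ for $\|w\|\le10\theta$, and $\beta\|w\|\ge1$ for $\|w\|\ge20\theta$.

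Let $y_t=\langle c_t,u\rangle=\langle c'_t,u\rangle$. Form $u'=(w',s')\in\mathcal N$ by subtracting $y_t(c_t+c_t')$ from $u$ for each $t<T_i$ with $|y_t|<2$, and for $t=T_i$ if $|y_t|<4\theta$. On the retained pairs, the gates and the ramp have zero partial derivatives, so $\langle a,u'\rangle=0$. Also
$$\langle w,w'\rangle=\|w'\|^2,\qquad\|u'\|\le\sqrt2\|w'\|,\qquad\|w-w'\|\le5\theta.$$
If $\beta>0$, then $\|w'\|\ge\|w\|/2$, and testing against $u'$ gives $\beta\|w\|\le3G$. This inequality is trivial if $\beta=0$.

Nonnegativity of the coefficients gives $\|a\|\le\sqrt2\|\Pi a\|\le4\sqrt2G$. Thus $\|a\|+\beta\|w\|\le9G$, which proves the first claim.

If $G<\frac19$, then $\|w\|<20\theta$, so the cutoff in $f_i$ equals $1$. Moreover, every coefficient of $a$ is below $1$. The term $\varphi$ forces $|y_1|>1$. The gates then force $|y_t|>1$ for each $t$ in turn. Finally, the ramp forces $|s|=|y_{T_i}|>2\theta$. ∎

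**Lemma 5.** *If $z_K=0$, then $\|\nabla F(x)\|\ge c_0:=1/25$.*

*Proof.* Suppose otherwise. We have $\partial_{z_j}g_0\le-1$ if $\theta\le|z_j|\le6R$, and also if $|z_j|\le\theta\le|s_j|$. By Lemma 3, each $j$ therefore satisfies either $|z_j|>6R$ or $\max\{|z_j|,|s_j|\}<\theta$.

Let $i-1$ be the last index of the first kind, or $0$ if there is none. Then $i\le K$, $|s_i|<\theta$, and $\chi_i=1$ near $x$. Since $R\ge40\theta$, we have $f_i\circ\sigma=f_i$. As a function of $(u,v)=(w_i,s_i,v_i)$, the objective is thus $q_i(u,v)+\mathcal P(u)$ plus a constant.

Testing $\nabla F$ against the kernel vectors $(u',Xu')$, $u'\in\mathcal N$, gives $\|\Pi\nabla\mathcal P(u)\|\le\sqrt2c_0$. Let $(u^\circ,v^\circ)$ be the nearest point of $Z$, at distance $\delta$. Then
$$G:=\|\Pi\nabla\mathcal P(u^\circ)\|\le\sqrt2c_0+\ell\delta.$$
By Lemmas 2 and 4,
$$24\ell\delta\le\|\nabla q_i\|\le c_0+\ell\delta+9G\le14c_0+10\ell\delta.$$
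Hence $\ell\delta\le c_0$ and $G\le(1+\sqrt2)c_0<\frac19$. Lemma 4 gives $|s_i|>2\theta-\delta>\theta$, a contradiction. ∎

## B Proof of Theorem 1

**Step 1: the normalized bound.** Count the output as a final iteration with one query. Suppose the algorithm then uses at most $KTk/2$ iterations and $BKTk/2$ inner evaluations. Take $d\ge K(D+2)+BKTk$, which leaves room for all fresh vectors. After the algorithm stops, finish the construction with empty batches.

A stage with $T_i<T$ has received more than $BTk$ queries. So at least $K/2$ stages have length $T$, and the construction lasts at least $KTk/2$ iterations. The direction of $z_K$ is therefore chosen after the output is submitted. By Lemmas 1 and 5, the output on the final instance has gradient norm at least $c_0$.

**Step 2: scaling.** Replace $(g_0,g,f)$ by $(\tau a^2g_0(\cdot/a),\,g(\cdot/a),\,\tau a^2f)$, where $a=2\epsilon/(c_0\tau)$. The output now has gradient norm at least $2\epsilon$. The constants $L,\rho,\Delta$ of the instance become
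$$\mathcal O(\tau k^2),\qquad\mathcal O\big(\tau^2/(T\epsilon)\big),\qquad\mathcal O(KT\epsilon^2/\tau).$$
Let $T_*=\lfloor p/(3C_0(B+\Lambda))\rfloor$, and first assume $T_*\ge1$. For a small universal $c_1$, take $D=\lfloor p/2\rfloor$ and
$$T=\min\Big\{T_*,\Big\lfloor\frac{L^2}{16\rho\epsilon}\Big\rfloor\Big\},\quad \tau=c_1\sqrt{T\rho\epsilon},\quad k=\Big\lfloor\sqrt{\frac{c_1L}\tau}\Big\rfloor,\quad K=\Big\lfloor\frac{c_1\Delta\tau}{T\epsilon^2}\Big\rfloor.$$
Then $k\ge2$, and the prescribed $L,\rho,\Delta$ are respected. Since $T\epsilon^2/\tau=\mathcal O(L\epsilon/\rho)$, the condition $\epsilon\le c\epsilon_0$ ensures $T\ge1$ and $K\ge2$. Also $K\le L\Delta/\epsilon^2$, so (1) holds. Pad $g$ with a zero if $p$ is odd. Step 1 gives
$$N_{\rm it}>\frac{KTk}4=\Omega\Big(\frac{\Delta\sqrt{L\tau}}{\epsilon^2}\Big)=\Omega\Big(\mathcal T\Big(1+\frac p{B+\Lambda}\Big)\Big).$$

**Step 3: the case $T_*=0$.** Here it suffices to prove $\Omega(\mathcal T(1))$. Take $T=1$. The normalized $f$ then has third derivatives $\mathcal O(1)$, so the entire $F$ has an $\mathcal O(1)$-Lipschitz Hessian. Present this $F$ to the algorithm as $g_0$, with zero outer function. Each query is simulated by one inner and one outer evaluation of the construction. The number $D$ is now internal, so it can be taken large enough for (1). Scale as in Step 2.

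**Step 4: regularizers.** Define $T_*$ with $m$ in place of $p$. Step 3 covers $T_*=0$. Otherwise take the normalized construction with $2D\le m$.

Let $\kappa$ be a universal constant with $\|\nabla^2f\|\le\kappa/2$ at all times. Then $\hat f=\frac\kappa2\|\cdot\|^2-f$ is smooth and strongly convex. Let $\hat\sigma$ be $\sigma$ with $R$ replaced by $R'=C_2R$, for a large constant $C_2$. Introduce $\xi\in\mathbb R^{2D}$ and set
$$\hat F(x,\xi)=g_0(x)+\tfrac\kappa2\|g(x)\|^2-\langle\hat\sigma(\xi),g(x)\rangle,\qquad r=\hat f^*(\xi),\qquad\hat\Phi=\hat F+r.$$
By (4), $\hat F$ has an $\mathcal O(k^2)$-Lipschitz gradient and an $\mathcal O(1/T)$-Lipschitz Hessian. It plays the role of $g_0$.

Start at $(0,\kappa g(0))$. This point is fixed in advance, since $g(0)=(0,Re_1)$ and $e_1$ is arbitrary. From $-16T\le f\le0$ we get
$$\frac{\|\xi\|^2}{2\kappa}-16T\le\hat f^*(\xi)\le\frac{\|\xi\|^2}{2\kappa}.$$
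So the initial value is at most $0$. Since $\|\hat\sigma(\xi)\|\le\|\xi\|$, we also have $\hat\Phi\ge g_0-16T$. The gap is thus $\mathcal O(KT)$.

Evaluating $\hat F$ and its gradient takes one inner evaluation. For a proximal query at $\xi$ with step $t$, the adversary solves $\nabla\hat f(y)+ty=\xi$ using its current $f$. It returns $\xi^+=\nabla\hat f(y)$ and the value $\langle\xi^+,y\rangle-\hat f(y)$, and records $y$ as an outer query. Later terms vanish near $y$, so the answer remains correct.

To compare stationarity measures, let $y=\nabla\hat f^*(\xi)$, so that $\|y\|\ge(\|\xi\|-l_f)/\kappa$. If $\|\xi\|\ge R'$, then $\|\nabla_\xi\hat\Phi\|\ge\|y\|-\mathcal O(R)\ge1$ for large $C_2$. Otherwise,
$$\nabla_\xi\hat\Phi=y-g(x),\qquad\nabla_x\hat\Phi=\nabla F(x)+g'(x)^\top\big(\nabla\hat f(g(x))-\nabla\hat f(y)\big),$$
which gives $\|\nabla F(x)\|=\mathcal O(\|\nabla\hat\Phi\|)$. In both cases, $\|\nabla\hat\Phi\|=\Omega(1)$ at the output.

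After scaling, $\nabla r$ is $\mathcal O(\tau)$-Lipschitz and $\tau\le L$. Hence $\|\nabla\hat\Phi\|=\mathcal O(\|\mathcal G_\lambda\|)$. Step 2 applies with a smaller $c_0$. ∎

## C Auxiliary Lemmas for Proving Theorem 2

We return to the notation of Section 3 and assume $\tau\le L/21$. Both $\|A\|$ and the Lipschitz constant of $\nabla m_x$ are then at most $2L$. Write $H_*=\nabla^2\mathcal L(z)$ and
$$M_x(s)=m_x(s)+r(x+s)-r(x).$$

**Lemma 6.** *For any $\eta>0$, all products requested in an epoch can be computed exactly for one symmetric $H$ with $\|H-H_*\|\le\eta$. Each product costs at most one inner evaluation, and products can be batched.*

*Proof.* Orthonormalize the requested vectors in order, obtaining $o_1,o_2,\dots$. With $t_j=\eta/(\rho j)$, compute
$$w_j=\frac{\nabla\mathcal L(z+t_jo_j)-\nabla\mathcal L(z)}{t_j},\qquad\text{so that}\quad\|w_j-H_*o_j\|\le\frac\eta{2j}.$$
For the analysis, complete $(o_j)$ to a basis at the end of the epoch, with $w_j=H_*o_j$ for unused indices. Define the symmetric matrix $H$ by $\langle o_l,Ho_j\rangle=\langle o_l,w_j\rangle$ for $l\ge j$. Then $\|H-H_*\|_F^2\le2\sum_j\eta^2/(4j^2)\le\eta^2$. The product
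$$Ho_j=w_j+\sum_{l<j}\big(\langle o_j,w_l\rangle-\langle o_l,w_j\rangle\big)o_l$$
uses only data available when it is requested. ∎

**Lemma 7.** *Solve can be implemented with $\mathcal O(\sqrt{L/\tau}\log(2/\delta))$ products. The product of $A$ with the returned vector is then known.*

*Proof.* Compute products with a basis of $\mathcal K=\operatorname{span}\{b,PAb,\dots,(PA)^jb\}$. Let $A_{\mathcal K}$ be the compression of $A$ to $\mathcal K$. An eigenvalue below $10\tau$ gives an escape direction.

Otherwise the spectrum of $A_{\mathcal K}$ lies in $[10\tau,2L]$. Polynomials of degree at most $j$ in $PA$ and in $A_{\mathcal K}$ agree on $b$. The Chebyshev residual polynomial for this interval equals $1$ at zero and is at most $2\exp(-\Omega(j\sqrt{\tau/L}))$ in absolute value on the interval. The corresponding iterate lies in $\mathcal K$ and has the required residual. ∎

**Lemma 8.** *If $x\in\operatorname{dom}r$, $\|x-z\|\le R$ and $\|s\|\le R$, then*
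$$\|\nabla F(x+s)-\nabla m_x(s)\|\le23\tau\|s\|,\qquad\Phi(x+s)\le\Phi(x)+M_x(s)-\tfrac{17}2\tau\|s\|^2.$$

*Proof.* Let $y(x)=\nabla f(g(x))$ and $\mathcal E(x)=(g'(x)-J)^\top(y(x)-y(z))$. Then $\nabla F(x)=\nabla\mathcal L(x)+J^\top(y(x)-y(z))+\mathcal E(x)$. It follows that
$$\begin{aligned}\nabla F(x+s)-\nabla m_x(s)+20\tau s={}&\big[\nabla\mathcal L(x+s)-\nabla\mathcal L(x)-Hs\big]\\&+J^\top\big[y(x+s)-\nabla f(g(x)+Js)\big]\\&+\big[\mathcal E(x+s)-\mathcal E(x)\big].\end{aligned}$$
The segment from $x$ to $x+s$ stays within $2R$ of $z$. The three terms are therefore bounded by $\|s\|$ times
$$2R(\rho_0+l_f\rho_g)+\tau,\qquad2RL_fl_gL_g,\qquad4RL_fl_gL_g,$$
respectively. These coefficients sum to at most $2R\rho+\tau=3\tau$. The first claim follows, and integration along the segment gives the second. ∎

**Lemma 9.** *Suppose $\|x-z\|\le R$ and $\Phi(x)\le\Phi(x_0)$. After $j$ completed moves of type (b), Descend satisfies $M_x(s)\le-j\lambda\epsilon^2/32$. If it returns $s$ with $\|s\|\le\epsilon/(46\tau)$, then $x+s$ is $\epsilon$-accurate.*

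*Proof.* Move (a) minimizes a convex quadratic and leaves $r$ unchanged. Move (b) minimizes, over $s+U$, a $\lambda^{-1}$-strongly convex majorant of $M_x$ that is exact at $s$. A completed move (b) thus gains at least $\|s^+-s\|^2/(2\lambda)\ge\lambda\epsilon^2/32$. By convexity, a truncated move of either type does not increase $M_x$. This proves the first claim. With Lemma 8, it also shows that Descend terminates.

A returned point with $\|s\|<R$ passed the test in (b) immediately after move (a). Write $s=\sum_i\alpha_iu_i+v$ with $v\in V$. Then $P\nabla m_x(s)=P\nabla F(x)+PAs$, and this residual is orthogonal to $V$.

Since $r$ is constant along $U^\perp$, smoothness gives $\|P\nabla F(x)\|\le\sqrt{2L\Delta}$. Replacing $v$ by $\bar v=-v_0-\sum_i\alpha_iv_i$ would give a residual of norm at most
$$\delta'=\delta(\sqrt{2L\Delta}+2L\sqrt qR).$$
Since $A\succeq10\tau I$ on $V$, we have $\|v-\bar v\|\le\delta'/(10\tau)$. Therefore
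$$\|P\nabla m_x(s)\|\le\delta'\Big(1+\frac L{5\tau}\Big)\le\frac\epsilon4.$$
Nonexpansiveness of the proximal mapping and Lemma 8 now give
$$\|\mathcal G_\lambda(x+s)\|\le\frac\epsilon4+\frac\epsilon4+23\tau\|s\|\le\epsilon.\qquad∎$$

## D Proof of Theorem 2

If $\tau>L/21$, then $\mathcal T(\nu)=\Theta(L\Delta/\epsilon^2)$, and the standard proximal gradient bound suffices.

Otherwise, Lemmas 8 and 9 show that each step from Descend lowers $\Phi$ by at least $8\tau\|s\|^2$, and that any output is $\epsilon$-accurate. An epoch without an output ends in one of three ways.

- It takes $\nu$ steps, each longer than $\epsilon/(46\tau)$. The decrease is $\Omega(\nu\epsilon^2/\tau)$.
- It leaves the ball of radius $R$ within $\nu$ steps. By Cauchy–Schwarz, the decrease is at least $8\tau R^2/\nu=8\nu\epsilon^2/\tau$.
- It takes an escape step $s$. Then $Js=0$, $r$ is unchanged, and $M_x(s)\le8\tau R^2$. By Lemma 8, the decrease is at least $\tau R^2/2\ge\nu\epsilon^2/(2\tau)$.

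Since $\nu\epsilon^2/\tau=\tau\epsilon/\rho\le\Delta$, there are $\mathcal O(\Delta\tau/(\nu\epsilon^2))$ epochs, including the last. Each has at most $\nu$ groups of parallel calls to Solve and at most $\nu$ further calls. Descend needs no inner evaluations beyond the one at $x$, because $A$ is known on $U\oplus V$. By Lemmas 6 and 7, the number of iterations is
$$\mathcal O\Big(\frac{\Delta\tau}{\epsilon^2}\sqrt{\frac L\tau}\log\frac2\delta\Big)=\mathcal O\Big(\mathcal T(\nu)\log\frac2\delta\Big).$$
The relations $L^2/\tau^2\le L\Delta/\epsilon^2$ and $LR/\epsilon=\nu L/\tau$ give the stated logarithm.

Every completed move (b) accounts for a decrease of $\lambda\epsilon^2/32$ in $\Phi$, so there are $\mathcal O(L\Delta/\epsilon^2)$ such moves. Each move and each step uses $\mathcal O(1)$ outer evaluations. ∎

## E Proof of Theorem 3

We use two results about an average of $n$ functions with $\mathcal O(L)$-Lipschitz gradients.

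- **[19, Theorem 5].** Suppose the component Hessians are Lipschitz. With high probability, $\widetilde{\mathcal O}(n+n^{3/4}\sqrt{L/a})$ component gradients either certify that the average Hessian at a given point is $\succeq-aI$, or produce a unit vector with curvature at most $-a/2$.
- **[20, Theorem 1].** If the average is $a$-strongly convex, then $\mathcal O((n+n^{3/4}\sqrt{L/a})\log(1/\zeta))$ component gradients reduce the expected optimality gap by a factor $\zeta$.

Run Algorithm 1 with $B=1$. Let $\mathcal L_i$ be the components of $\mathcal L$. At the start of each epoch, apply the first result on $z+U^\perp$ with $a=10\tau$. A returned vector is an escape direction, since $\|H-H_*\|\le\tau$.

Otherwise $H_*\succeq-10\tau I$ on $U^\perp$. To implement Solve, normalize $b$ to unit length. For small $t>0$ and $v\in U^\perp$, define
$$\Theta_i(v)=\frac{\mathcal L_i(z+tv)-t\langle\nabla\mathcal L(z),v\rangle}{t^2}+10\tau\|v\|^2-\langle b,v\rangle+L\big(\|v\|-R/t\big)_+^2.$$
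Each $\Theta_i$ is $\mathcal O(L)$-smooth. Their average $\Theta$ is $8\tau$-strongly convex. Indeed, for $t\|v\|\le2R$ the averaged first term has Hessian $\succeq-12\tau I$. For $t\|v\|\ge2R$ it has Hessian $\succeq-LI$, while the last term has Hessian $\succeq LI$.

The second result and Markov's inequality give, with high probability, a point with $\|\nabla\Theta(v)\|\le\delta/2$. Since $\nabla\Theta(0)=-b$, this point has $\|v\|\le1/\tau$. Choose $t\le\delta\tau^2/(2\rho)$, and take $\eta\le\delta\tau/4$ in Lemma 6. The last term of $\Theta$ is then inactive at $v$, and
$$\|PAv-b\|\le\frac\delta2+\frac{\rho t}{2\tau^2}+\frac\eta\tau\le\delta.$$
One further product gives $Av$.

By Appendix D, there are $\mathcal O(\Delta\tau/\epsilon^2)$ solver calls and full evaluations in total. A union bound controls all failures at logarithmic cost. The number of samples is therefore
$$\widetilde{\mathcal O}\Big(\frac{\Delta\tau}{\epsilon^2}\Big(n+n^{3/4}\sqrt{L/\tau}\Big)\Big).$$
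The hypothesis gives $\sqrt n\,\tau\le L/21$, so the second term dominates. Substituting $\tau=\sqrt{\nu\rho\epsilon}$ completes the proof. ∎
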